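# On the Universality of Classifiers for Precision and Recall Evaluation of Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we prove a converse to the guarantee of Simon et al. (2019), by which the error rates of any classifier bound the Precision-Recall (PR) curve of a generative model from above. Take any procedure that bounds this curve from above using $n$ samples, and that is valid without assumptions on the two distributions. We turn it, in polynomial time, into a learning algorithm. For every pair of distributions and any fixed accuracy, this algorithm computes from $O(n^2)$ samples one classifier that matches the bound along the whole curve. The exponent $2$ is optimal. If the goal is only to detect that the distributions differ, the loss reduces to a constant factor: every two-sample test is matched by a classifier two-sample test with $O(n)$ samples. Our algorithm also lowers the sample complexity of agnostic learning by refutation from cubic to quadratic, which is again optimal.

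## 1 Introduction

This work concerns the comparison of a generated distribution $Q$ with a target distribution $P$, when both are known only through samples. The PR curve of Sajjadi et al. (2018) separates the two ways in which $Q$ can fail: it may produce unrealistic samples, or it may miss part of $P$. Simon et al. (2019) estimate the curve by training a classifier to tell real samples from generated ones. They prove that any classifier gives an upper bound on the curve, and that the likelihood ratio classifier gives the curve itself. They also point out that no ground truth is available for generated images, and they leave open which method is the right one.

One may then ask how much is lost by going through a classifier at all. A classifier must label one new image at a time. A general procedure may examine all samples jointly, through neighborhood graphs, kernels, transport plans or duplicates. It might therefore prove that a generator is poor even though nobody can learn to recognize its samples. We determine how large this advantage can be, with no assumption on the procedure, the space or the distributions.

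**Previous Work.** Precision and recall have been estimated by clustering (Sajjadi et al., 2018; Liu et al., 2021), by nearest neighbors (Kynkäänniemi et al., 2019) and by nonparametric classifiers, with rates under smoothness (Sykes et al., 2025). Shi et al. (2026) assume that the optimal rejection regions lie in a given class, and show that the curve is then testable exactly when this class has finite VC dimension. Evaluation is sometimes strictly cheaper than learning (Valiant & Valiant, 2011; Kong & Valiant, 2018).

The same question arises for the classifier two-sample tests of Lopez-Paz & Oquab (2017), and for their variants with real-valued scores (Cheng & Cloninger, 2022; Kübler et al., 2022). To our knowledge, their optimality has only been proved model by model. Kim et al. (2021) treat Gaussian mean shifts. Gerber et al. (2023) treat discrete distributions, smooth densities and Gaussian sequences, in some cases up to logarithmic factors.

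The closest general results come from learning theory. Using the hybrid argument of Yao (1982), Vadhan (2017) and Kothari & Livni (2018) convert an algorithm that tells structured labels from random ones into a learner for a given class. The reduction of Kothari & Livni turns $n$ samples into order $n^3$.

We borrow three further ideas. Simulating labels so as to fool given tests comes from Trevisan et al. (2009) and Dwork et al. (2021); it was applied to product distributions by Marcussen et al. (2025) and to property testers by Dwork & Tankala (2025). Our entropy accounting is an algorithmic counterpart of the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012). Reading a test as a sequence of bets through its Doob martingale is standard in sequential testing (see Koning & van Meer, 2025).

**Contributions and outline.** Sections 2 and 3 set up notation and recall the facts we need on PR curves. The contributions are the following.

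- In Section 4, every two-sample test is converted into a classifier two-sample test, at the cost of a constant factor in sample size (Theorem 2).
- In Section 5, every distribution-free upper bound on the PR curve is converted into one classifier that attains it at all slopes, at a quadratic cost (Theorem 4). This is our main result. We also treat metrics that have no validity guarantee (Theorem 5) and learning by refutation (Corollary 1).
- Section 6 shows on a controlled example that the quadratic cost cannot be reduced (Theorem 6).

The conversions use the given procedure as a black box, and their guarantees hold for each pair $(P,Q)$ individually.

## 2 Notions from standard probability theory

Throughout, $P$ and $Q$ are distributions on a measurable space $\Omega$, and all maps are measurable. A *labelled sample* is a pair $(Z,U)$, where $U$ is uniform on $\{-1,+1\}$, and $Z\sim P$ if $U=+1$ while $Z\sim Q$ otherwise. We write $\mathcal D$ for its law and $M=\frac12(P+Q)$ for the law of $Z$.

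A *batch* is a sequence $S=((Z_j,U_j))_{j\le b}$. We write $S[i\leftarrow\cdot\,]$ for the batch whose $i$-th entry has been replaced. A batch is *$k$-complete* if each label occurs at least $k$ times. The first $k$ points with each label are then its *extracted samples*. For an i.i.d. batch, conditionally on completeness, these are independent samples from the two class-conditional distributions.

**Definition 1.** A *procedure of size $n$* is a randomized function of $n$ samples of $P$ and $n$ samples of $Q$. A *learner* maps labelled samples to a *score* $f:\Omega\to\mathbb R$. A learner built from a procedure is *efficient* if training it, and evaluating $f$ at a point, take polynomially many calls to the procedure and elementary operations.

We use Hoeffding's inequality and Hoeffding's lemma. The latter states that $\ln\mathbb E e^{\theta\xi}\le\theta\,\mathbb E\xi+\theta^2/8$ for $\xi\in[0,1]$. We also need the following fact (O'Donnell, 2014, Section 8.3).

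**Hoeffding decomposition.** A square-integrable function $\varphi$ of an i.i.d. batch is an orthogonal sum $\sum_{I\subseteq\{1,\dots,b\}}\varphi_I$, whose terms are linear in $\varphi$, with $\varphi_\emptyset=\mathbb E\varphi$. Integrating out the $i$-th entry gives $\mathbb E_i\varphi=\sum_{I\not\ni i}\varphi_I$. If $S'$ keeps each entry of $S$ independently with probability $\rho$ and redraws the others, then

$$\operatorname{Cov}(\varphi(S),\varphi(S'))=\sum_{I\ne\emptyset}\rho^{|I|}\|\varphi_I\|_2^2.\tag{1}$$

## 3 Precision-Recall curves and their certificates

For a slope $\lambda\in(0,\infty)$, precision and recall are

$$\alpha_\lambda(P,Q)=(\lambda P\wedge Q)(\Omega),\qquad\beta_\lambda(P,Q)=\alpha_\lambda(P,Q)/\lambda .$$

The curve obtained by thresholding a score $f$ is

$$\alpha^f_\lambda(P,Q)=\inf_{t\in[-\infty,\infty]}\big\{\lambda P(f<t)+Q(f\ge t)\big\}\ \le\ \min(1,\lambda).$$

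**Theorem 1** (Simon et al., 2019, Theorems 4 and 5). *For every score, $\alpha^f_\lambda\ge\alpha_\lambda$. Equality holds for all $\lambda$ if $f$ is a strictly increasing function of $dP/dQ$.*

Their algorithm returns the curve $\hat\alpha^f$ obtained by replacing $P$ and $Q$ with held-out empirical measures. To compare curves, we set for $\Lambda\ge2$

$$d_\Lambda(\alpha,\alpha')=\sup_{1/\Lambda\le\lambda\le\Lambda}\frac{|\alpha_\lambda-\alpha'_\lambda|}{\min(1,\lambda)}.$$

This is the largest difference in precision or in recall over these slopes.

**Lemma 1.** *Fix $f$ and $\varepsilon\in(0,1)$. If $\hat\alpha^f$ is computed from $k$ samples of each distribution, then*

$$\mathbb P\big(d_\Lambda(\hat\alpha^f,\alpha^f)>\varepsilon\big)\le\frac{96\Lambda}{k\varepsilon^2}.$$

*Proof.* See Appendix A. ∎

Hence, after a small inflation, the classifier estimate lies above the true curve with high probability, whatever $P$ and $Q$ are. We isolate this property. For definiteness, reported curves are piecewise linear in $\lambda$.

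**Definition 2.** A *$\delta$-certificate* is a procedure that returns a curve $(A_\lambda)_{\lambda>0}$ such that, for all $P$ and $Q$,

$$\mathbb P\big(\forall\lambda,\ A_\lambda\ge\alpha_\lambda(P,Q)\big)\ge1-\delta .$$

For continuous data, upper bounds are the only ones available without assumptions. Indeed, replace atomless $P$ and $Q$ by empirical measures on many more than $n^2$ points. The curve becomes zero, while the law of $n$ samples barely changes (see Barber, 2020, for this argument).

## 4 Link with two-sample tests

We begin with the weakest statement one can make about the curve, namely that $P\ne Q$. A *two-sample test* is a procedure that rejects with probability at most $0.1$ whenever $P=Q$. It *detects* a pair if it rejects with probability at least $0.8$ on that pair. Other constants reduce to these by repetition.

A *classifier two-sample test* learns a score $g$, takes held-out labelled samples, and rejects when

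$$\sum_jU_j\,g(Z_j)>\Big(2\ln(1/\gamma)\sum_jg(Z_j)^2\Big)^{1/2}.\tag{2}$$

By Hoeffding's inequality its level is at most $\gamma$, for every $g$.

From a test of size $n$, the hybrid argument gives a classifier with advantage of order $1/n$. Confirming such an advantage may take $n^2$ held-out points. We shall obtain the same advantage with $\mathbb Eg^2=O(1/n)$, and show that $O(n)$ training points make it stable. The first step is to express the test through bets of bounded total energy.

**Lemma 2.** *Let $\mathcal T$ be a two-sample test of size $n$, and let $b=8n$. There are functions $e_1,\dots,e_b$ of a batch, with values in $[-1,1]$ and with $e_i$ not depending on $U_i$, such that $\Gamma=\sum_iU_ie_i$ satisfies:*

1. *$\sum_ie_i^2\le9$ and $-1\le\Gamma\le13/4$ on every batch;*
2. *$\mathbb E\,\Gamma\ge1/2$ for every pair that $\mathcal T$ detects.*

*Proof.* Let $a(S)$ be the probability that $\mathcal T$ rejects the extracted samples if $S$ is $n$-complete, and let $a(S)=0$ otherwise. Let $F_i(S)$ be the mean of $a$ when the labels after position $i$ are replaced by fair coins, all points being kept. Then $F_b=a$ and $F_i-F_{i-1}=U_id_i$, where $|d_i|\le\frac12$ and $d_i$ depends only on the points and on $U_1,\dots,U_{i-1}$. Set

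$$V_i=\sum_{j\le i}d_j^2,\qquad w_i=\min\{1,(2-V_{i-1})_+\},\qquad e_i=2(1-F_{i-1})\,d_i\,w_i .$$

Since $w_i=0$ once $V_{i-1}\ge2$, we have $\sum_ie_i^2\le4(2+\frac14)=9$.

Let $\psi(x)=2x-x^2$. Then

$$2(1-F_{i-1})U_id_i=\psi(F_i)-\psi(F_{i-1})+d_i^2 .$$

Moreover $w_i=\int_1^2\mathbf 1\{V_{i-1}<v\}\,dv$. Writing $\tau(v)=\max\{i\le b:V_{i-1}<v\}$, we obtain

$$\Gamma=\int_1^2\big(\psi(F_{\tau(v)})-\psi(F_0)+V_{\tau(v)}\big)\,dv .$$

As $0\le\psi\le1$ on $[0,1]$ and $V_{\tau(v)}\le9/4$, the first claim follows.

If $\tau(v)=b$, then $\psi(F_{\tau(v)})\ge a$. Otherwise $V_{\tau(v)}\ge v\ge1\ge a$. In both cases the integrand is at least $a-2F_0$.

A batch with fair labels is a batch for the pair $(M,M)$, so $\mathbb EF_0\le0.1$. By Hoeffding's inequality, a batch is incomplete with probability at most $2e^{-(3n+1)^2/(4n)}\le2e^{-4}$. For a detected pair, this gives $\mathbb E\,\Gamma\ge0.8(1-2e^{-4})-0.2>1/2$. ∎

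Each bet may depend on all the points of the batch, so the bets do not yet form a classifier. We obtain one by averaging them over recombinations of a few training batches.

**Theorem 2.** *Let $\mathcal T$ be a two-sample test of size $n$, and let $R\ge2$ be an integer. An efficient learner computes a score $g$ from $8Rn$ labelled samples with the following property. On every pair that $\mathcal T$ detects, and for every $\gamma\in(0,1)$, the test (2) with $8Rn$ held-out samples rejects with probability at least*

$$1-\frac{800\ln(e/\gamma)}{R}.$$

*Proof.* Arrange the training samples in $R$ rows and $b=8n$ columns. A *transversal* is a batch formed by choosing one entry in each column. Denoting by $\operatorname{Avg}_S$ the average over all transversals, define

$$g^\circ(z)=\frac1b\sum_{i=1}^b\operatorname{Avg}_S\,e_i(S[i\leftarrow z]).$$

No label is needed at position $i$, since $e_i$ ignores it.

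Let $(Z,U)$ be a fresh labelled sample. Inserting it in a transversal gives an i.i.d. batch. By Jensen's inequality and Lemma 2,

$$\mathbb E\,g^\circ(Z)^2\le9/b.\tag{3}$$

Let $k_i=U_ie_i$ and $H=\sum_i\mathbb E_ik_i$. Then

$$\bar H:=b\,\mathbb E\big[Ug^\circ(Z)\mid\text{training set}\big]=\operatorname{Avg}_SH(S),\qquad\mathbb E\bar H=\mathbb E\,\Gamma\ge\tfrac12 .$$

The main point is to bound the variance of $\bar H$ independently of $b$. Two independent uniform transversals share each column independently with probability $1/R$. By (1),

$$\operatorname{Var}\bar H=\sum_{I\ne\emptyset}R^{-|I|}\|H_I\|_2^2 .$$

Since $\sum_ik_i=\Gamma$, we can write

$$H_I=\sum_{i\notin I}(k_i)_I=\Gamma_I-\sum_{i\in I}(k_i)_I .$$

Hence $\|H_I\|_2^2\le2\|\Gamma_I\|_2^2+2|I|\sum_{i\in I}\|(k_i)_I\|_2^2$. We have $|I|R^{-|I|}\le1/R$, and Lemma 2 gives $\operatorname{Var}\Gamma\le(17/8)^2\le5$. Therefore

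$$\operatorname{Var}\bar H\le\frac2R\Big(\operatorname{Var}\Gamma+\sum_i\|k_i\|_2^2\Big)\le\frac{28}R.\tag{4}$$

Let $W^\circ=\sum_jU_jg^\circ(Z_j)$, summed over the $Rb$ held-out samples. Its mean given the training set is $R\bar H$. By (3) and (4), $\mathbb EW^\circ\ge R/2$ and $\operatorname{Var}W^\circ\le28R+9R=37R$.

The learner returns a Monte Carlo approximation $g:\Omega\to[-1,1]$ of $g^\circ$, with root mean square error at most $1/(Rb)$ at each point (Appendix B). Put $W=\sum_jU_jg(Z_j)$ and $W'=\sum_jg(Z_j)^2$. Then

$$\|W-\mathbb EW^\circ\|_2\le\sqrt{37R}+1\le7\sqrt R,\qquad\mathbb EW'\le9R+2\le10R .$$

Markov's inequality gives

$$\mathbb P(W\le R/4)\le\frac{784}R,\qquad\mathbb P\big(2\ln(1/\gamma)W'\ge R^2/16\big)\le\frac{320\ln(1/\gamma)}R .$$

Outside these two events, (2) holds. ∎

For fixed error probabilities, classifier two-sample tests therefore have the optimal sample complexity against every class of alternatives, up to a universal constant. The same is true among polynomial-time tests.

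## 5 Algorithm

The score of Theorem 2 may be barely better than chance. To reach a certified curve, we improve a score repeatedly, each time comparing the true labels with labels that the score itself simulates.

**Twin distributions.** For a bounded score $f$, let $\pi_f(u\mid z)=1/(1+e^{-uf(z)})$. Let $\mathcal D_f$ be the law of $(Z,U)$ when $Z\sim M$ and $U\sim\pi_f(\cdot\mid Z)$. We call its class-conditional distributions $(P_f,Q_f)$ the *twin pair*. Since $dP_f/dQ_f$ is proportional to $e^f$, Theorem 1 gives

$$\alpha^f(P_f,Q_f)=\alpha(P_f,Q_f).\tag{5}$$

A *family of statistics* assigns a number $a_f(S)\in[0,1]$ to each score $f$ and batch $S$ of size $b$. This number is computed from $S$, the values of $f$ on $S$, and random coins. Its *advantage* is

$$\Delta(f)=\mathbb E_{S\sim\mathcal D^b}\,a_f(S)-\mathbb E_{S\sim\mathcal D_f^b}\,a_f(S).$$

> **Algorithm 1: learning a score against a family of statistics.**
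>
> **Inputs:** a family $(a_f)$, and $T\ge b$ independent batches $S_0,\dots,S_{T-1}\sim\mathcal D^b$.
>
> Set $f_0=0$, $\theta=\sqrt{b/T}$ and $K=64T^2$. For $t=0,\dots,T-1$:
>
> 1. Draw and freeze the coins of $a=a_{f_t}$. Draw $i$ uniformly in $\{1,\dots,b\}$.
> 2. Form $K$ copies $S^1,\dots,S^K$ of $S_t$. In each one, redraw the label at every position $j>i$ independently from $\pi_{f_t}(\cdot\mid Z_j)$.
> 3. Let $\hat G(z,u)=\frac1K\sum_{l=1}^K\exp\big(\theta\,a(S^l[i\leftarrow(z,u)])\big)$.
> 4. Let $f_{t+1}(z)=f_t(z)+\ln\hat G(z,+1)-\ln\hat G(z,-1)$.
>
> **Output:** $f=f_t$, for $t$ uniform in $\{0,\dots,T-1\}$.

The values of $f_t$ on $S_t$ are computed once and stored. Evaluating $f_1(z),f_2(z),\dots$ in turn at a new point then takes at most $2KT$ calls to the statistics.

**Training.** We track the cross-entropy $L(f)=\mathbb E_{\mathcal D}[-\ln\pi_f(U\mid Z)]$. For a constant advantage, a hybrid argument would guarantee a decrease of order $1/b^2$ per batch. Exponential tilting gives order $1/b$.

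**Lemma 3.** *In each round of Algorithm 1,*

$$\mathbb E[L(f_{t+1})\mid f_t]\le L(f_t)-\frac{\theta\Delta(f_t)-\theta^2/8}{b}+\frac2{\sqrt K}.$$

*Proof.* Write $f=f_t$. The advantage is linear in $a$, so we may fix the coins of $a$ and average at the end.

For $0\le i\le b$, let $G_i(S)$ be the mean of $e^{\theta a}$ when the labels after position $i$ are redrawn from $\pi_f$. Then $G_b=e^{\theta a}$ and

$$G_{i-1}(S)=\sum_{u=\pm1}\pi_f(u\mid Z_i)\,G_i(S[i\leftarrow(Z_i,u)]).$$

Let $f'$ be the score of step 4 when $\hat G(z,u)$ is replaced by its mean $G_i(S_t[i\leftarrow(z,u)])$. The last display shows that

$$\frac{\pi_{f'}(u\mid z)}{\pi_f(u\mid z)}=\frac{G_i}{G_{i-1}}\big(S_t[i\leftarrow(z,u)]\big).$$

For a fresh $(Z,U)\sim\mathcal D$, the batch $S_t[i\leftarrow(Z,U)]$ has law $\mathcal D^b$. Averaging over $i$ therefore gives a telescoping sum:

$$L(f)-\mathbb EL(f')=\frac1b\sum_{i=1}^b\mathbb E_{\mathcal D^b}\ln\frac{G_i}{G_{i-1}}=\frac1b\big(\theta\,\mathbb E_{\mathcal D^b}a-\mathbb E\ln G_0\big).$$

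The points have the same law under $\mathcal D$ and $\mathcal D_f$. By Jensen's inequality and Hoeffding's lemma,

$$\mathbb E\ln G_0\le\ln\mathbb E_{\mathcal D_f^b}e^{\theta a}\le\theta\,\mathbb E_{\mathcal D_f^b}a+\theta^2/8 .$$

It remains to compare $f'$ with $f_{t+1}$. Given $S_t$ and $i$, each $\hat G(z,u)$ is an average of $K$ i.i.d. variables in $[1,e]$, so its standard deviation is below $1/\sqrt K$. The logarithm is $1$-Lipschitz on $[1,e]$, and the loss is $1$-Lipschitz in the score. Hence $\mathbb EL(f_{t+1})\le\mathbb EL(f')+2/\sqrt K$. ∎

**Theorem 3.** *For every law $\mathcal D$ on $\Omega\times\{-1,+1\}$ with marginal $M$, and every family of statistics, the output of Algorithm 1 satisfies $\mathbb E\Delta(f)\le2\sqrt{b/T}$.*

*Proof.* Lemma 3 does not use that the labels are balanced. Sum it over $t$, with $L(f_0)=\ln2$ and $L(f_T)\ge0$. This gives

$$\frac Tb\Big(\theta\,\mathbb E\Delta(f)-\frac{\theta^2}8\Big)\le\ln2+\frac14\le1 .$$

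Since $b/T=\theta^2$, we get $\mathbb E\Delta(f)\le\frac98\theta$. ∎

**Precision and Recall guarantees.** On the twin pair the score $f$ is optimal, so a certificate can rarely beat it. If the certificate does beat $f$ on the true pair, it tells true labels from simulated ones, and Algorithm 1 makes progress.

**Theorem 4.** *Let $A$ be a $\delta$-certificate of size $n$, and let $\varepsilon\in(0,1)$. For a learned score $f$ and an independent run of $A$ on $(P,Q)$, consider the inequalities*

$$\alpha^f_\lambda(P,Q)\le A_\lambda+\varepsilon\qquad\text{and}\qquad\frac{\alpha^f_\lambda(P,Q)}\lambda\le\frac{A_\lambda}\lambda+\varepsilon.\tag{6}$$

1. *For every $\Lambda\ge2$, there is an efficient learner using $O\big((n+\Lambda\varepsilon^{-3})^2\varepsilon^{-2}\big)$ samples such that, for all $P$ and $Q$, with probability at least $1-\delta-\varepsilon$, (6) holds for all $\lambda\in[1/\Lambda,\Lambda]$.*
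2. *There is an efficient learner using $O(n^2\varepsilon^{-10})$ samples such that, for all $P$ and $Q$, with probability at least $1-2\delta-2\varepsilon$, (6) holds for all $\lambda\in(0,\infty)$.*

*The implied constants are universal.*

*Proof.* Together, the inequalities (6) say that $\alpha^f_\lambda\le A_\lambda+\varepsilon\min(1,\lambda)$. Let

$$k=\max\{n,\lceil3072\Lambda/\varepsilon^3\rceil\},\qquad b=4k .$$

By Lemma 1, for any pair and any score, $k$ samples of each distribution give $d_\Lambda(\hat\alpha^f,\alpha^f)\le\varepsilon/2$, except with probability $\varepsilon/8$.

On a $k$-complete batch, compute $\hat\alpha^f$ from the extracted samples, and run $A$ on the first $n$ of each. Set $a_f=1$ if

$$\hat\alpha^f_\lambda>A_\lambda+\tfrac\varepsilon2\min(1,\lambda)\quad\text{for some }\lambda\in[1/\Lambda,\Lambda].$$

Set $a_f=0$ otherwise, and also on incomplete batches.

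*Simulated labels.* Given completeness, the extracted samples come from $(P_f,Q_f)$. By (5), $a_f=1$ requires either that the certificate fails on this pair or that $\hat\alpha^f$ errs by more than $\varepsilon/2$. Hence

$$\mathbb E_{\mathcal D_f^b}a_f\le\delta+\varepsilon/8 .$$

*True labels.* Let $p(f)$ be the probability, over a run of $A$ on $(P,Q)$, that (6) fails somewhere on $[1/\Lambda,\Lambda]$. On a complete batch, such a failure forces $a_f=1$ unless $\hat\alpha^f$ errs by more than $\varepsilon/2$. The batch is incomplete with probability at most $2e^{-k/2}\le\varepsilon/4$. Hence

$$\mathbb E_{\mathcal D^b}a_f\ge p(f)-3\varepsilon/8 .$$

Thus $p(f)\le\delta+\varepsilon/2+\Delta(f)$ for every $f$. Theorem 3 with $T=\lceil16b/\varepsilon^2\rceil$ gives $\mathbb Ep(f)\le\delta+\varepsilon$, using $bT$ samples. This proves the first claim.

For the second claim, apply the first with $\Lambda=2n/\varepsilon$. To handle the remaining slopes, consider

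$$P'=(1-\tfrac1\Lambda)P+\tfrac1\Lambda Q,\qquad Q'=(1-\tfrac1\Lambda)Q+\tfrac1\Lambda P .$$

We have $\Lambda P'\ge Q'$ and $\Lambda Q'\ge P'$, so $\alpha_\lambda(P',Q')=\min(1,\lambda)$ outside $[1/\Lambda,\Lambda]$. The inputs of $A$ under $(P,Q)$ and under $(P',Q')$ are at total variation distance at most $2n/\Lambda=\varepsilon$. Therefore, on $(P,Q)$, with probability at least $1-\delta-\varepsilon$,

$$A_\lambda\ge\min(1,\lambda)\ge\alpha^f_\lambda(P,Q)\quad\text{for all }\lambda\notin[1/\Lambda,\Lambda].$$

A union bound concludes the proof. ∎

Lemma 1 gives the reverse conversion. Consequently, on any class of pairs and any fixed range of slopes, a curve can be certified in polynomial time if and only if a classifier attaining it can be learned in polynomial time, up to an arbitrarily small error.

**Metrics without a guarantee.** Many metrics in use are not certificates. For these, the algorithm produces a twin pair on which the metric gives the same mean answer, and whose true curve is the one measured by the classifier.

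**Theorem 5.** *Let $B$ be any procedure of size $n$ with values in the unit ball of a Euclidean space. Let $\varepsilon\in(0,1)$ and $\Lambda\ge2$. An efficient learner using $O(\Lambda^2n^2\varepsilon^{-8})$ samples returns $f$ such that, for all $P$ and $Q$, with probability at least $1-\varepsilon$,*

$$\|\mathbb E_{P,Q}B-\mathbb E_{P_f,Q_f}B\|\le\varepsilon\qquad\text{and}\qquad d_\Lambda\big(\alpha^f(P,Q),\alpha(P_f,Q_f)\big)\le\varepsilon .$$

*Proof.* Let $k=rn$, with $r$ chosen below. The *summary* of a $k$-complete batch is $(\bar B,\hat\alpha^f)$, where $\bar B$ averages $r$ runs of $B$ on disjoint extracted samples. We compare summaries by the maximum of the Euclidean distance and $d_\Lambda$. By Chebyshev's inequality and Lemma 1, on any pair, the summary is within $\varepsilon/4$ of $(\mathbb EB,\alpha^f)$ except with probability $\rho=1552\Lambda/(r\varepsilon^2)$.

Split a batch of size $b=12k$ into two halves, and redraw all labels of the second half from $\pi_f$. Set $a_f=1$ when both of the following hold, and $a_f=0$ otherwise:

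- the first half is $2k$-complete;
- either the second half is not $k$-complete, or the two summaries are more than $\varepsilon/2$ apart.

Under $\mathcal D_f$, the halves are i.i.d. Their label counts differ by more than $k$ with probability at most $3/k$. So the mean of $a_f$ is at most $3/k+2\rho$.

Under $\mathcal D$, the first half is $2k$-complete except with probability $2/k$. Suppose that $f$ violates the conclusion. By (5), the population values of the two summaries are then more than $\varepsilon$ apart. So the mean of $a_f$ is at least $1-2/k-2\rho$.

The conclusion therefore fails with probability at most $\mathbb E\Delta(f)+5/k+4\rho$. Choose $r=O(\Lambda/\varepsilon^3)$ such that $5/k+4\rho\le\varepsilon/2$, and apply Theorem 3 with $T=\lceil16b/\varepsilon^2\rceil$. ∎

Suppose that an estimator of precision and recall disagrees on average with this classifier. It is then wrong, by nearly the same amount, on an explicit relabelling of the same images.

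**Comparison with learning by refutation.** Fix a class $\mathcal H$ of $\pm1$-valued classifiers and a marginal $M$. A *$\kappa$-refuter* receives $n$ i.i.d. labelled samples with marginal $M$. It accepts with probability at least $2/3$ if $\mathbb E[Uh(Z)]\ge\kappa$ for some $h\in\mathcal H$. It accepts with probability at most $1/3$ if the labels are independent fair coins. From such a refuter, Kothari & Livni (2018) obtain an agnostic learner with excess error $\kappa+\varepsilon$ and $O(n^3/\varepsilon^2)$ samples.

**Corollary 1.** *A $\kappa$-refuter yields an efficient learner using $O(n^2+\varepsilon^{-4})$ samples. For every law with marginal $M$, with probability at least $0.9$, its classification error is at most $\inf_{h\in\mathcal H}\operatorname{err}(h)+\kappa+\varepsilon$.*

*Proof.* Given $f$, let $\hat h=\operatorname{sign}f$, with ties set to $+1$. Let $\mu=\tanh(f/2)$ be the mean label under $\pi_f$. Give each sample a new label $U'\in\{-1,+1\}$ with conditional mean $(U-\mu(Z))/2$. Under $\mathcal D_f$, these labels are fair coins independent of the points. Under the true law, the inequality $\mu\,(h-\hat h)\le0$ gives

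$$\operatorname{err}(\hat h)-\operatorname{err}(h)=\tfrac12\mathbb E[U(h-\hat h)]\le\mathbb E[U'h]-\mathbb E[U'\hat h].$$

So if $\hat h$ has excess error above $\kappa+\varepsilon$, then either $\mathbb E[U'h]\ge\kappa$ for some $h\in\mathcal H$, or $-\mathbb E[U'\hat h]>\varepsilon$.

Run the refuter on a constant number of disjoint blocks carrying the labels $U'$. Set $a_f=1$ if most runs accept, or if the empirical mean of $-U'\hat h$ exceeds $\varepsilon/2$. For a suitable $b=O(n+\varepsilon^{-2})$, this event has probability at most $1/40$ under $\mathcal D_f$. When the excess error is too large, it has probability at least $39/40$ under the true law. Theorem 3 with $T=1600b$ bounds the failure probability by $1/20+1/20$. ∎

## 6 A controlled example

We now show that the quadratic cost is necessary, even for learners with unlimited computing power. The space consists of $2N$ modes, of which $P$ and $Q$ occupy complementary halves. The certificate is a birthday test.

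**Theorem 6.** *Let $\varepsilon,\delta\in(0,1)$, and let $n$ be such that $N=\lfloor(\delta\varepsilon n)^2/18\rfloor\ge1$. On a space of $2N$ points, there are a $\delta$-certificate $A$ of size $n$ and a family of pairs such that:*

1. *on every pair of the family, $A_1=\varepsilon$ with probability one;*
2. *for every learner using $m$ labelled samples, some pair of the family satisfies $\mathbb E\,\alpha^f_1\ge1-m/N-4/\sqrt N$.*

*Proof.* Let $\Omega=\{1,\dots,N\}\times\{-1,+1\}$. If no real sample equals a generated sample, the certificate returns $A_\lambda=\varepsilon\max(1,\lambda)$. Otherwise it returns $\min(1,\lambda)$.

We first check validity. Since $\alpha_\lambda\le\max(1,\lambda)\alpha_1$, the certificate can only fail when $\nu=P\wedge Q$ has mass above $\varepsilon$. In that case, the Cauchy–Schwarz inequality gives

$$x:=n\Big(\sum_z\nu(z)^2\Big)^{1/2}\ge\frac{n\varepsilon}{\sqrt{2N}}\ge\frac3\delta .$$

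Mark a real sample at $z$ with probability $\nu(z)/P(z)$, and a generated one with probability $\nu(z)/Q(z)$. Let $C$ count the pairs made of a marked real sample and an equal marked generated sample. Then $\mathbb EC=x^2$ and

$$\operatorname{Var}C\le x^2+2n^3\sum_z\nu(z)^3\le x^2+2x^3 .$$

The certificate fails only if $C=0$. By Chebyshev's inequality, this has probability at most $x^{-2}+2x^{-1}\le\delta$.

For $s\in\{-1,+1\}^N$, let $P_s$ be uniform on the points $(j,s_j)$, and $Q_s$ uniform on the points $(j,-s_j)$. Their supports are disjoint, which gives the first claim.

For the second claim, draw $s$ uniformly. We have

$$1-\alpha_1^f=\frac1N\sup_t\sum_js_j\big(\mathbf 1\{f(j,+1)\ge t\}-\mathbf 1\{f(j,-1)\ge t\}\big).$$

The indices seen in training contribute at most $m/N$. Given the training set and the learner's coins, the other $s_j$ are independent fair signs. As $t$ varies, their contribution to the sum is a difference of two partial sums, each taken in a fixed order. By Doob's inequality, each has expected maximal absolute value at most $2\sqrt N$. The claimed bound thus holds on average over $s$, and hence for some $s$. ∎

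Take $\varepsilon=\delta=0.1$. On this family, either conclusion of Theorem 4 implies $\mathbb E\alpha_1^f\le0.52$, which requires $m=\Omega(n^2)$.

The exponent in Corollary 1 is also optimal. Take all classifiers on $N$ points, the uniform marginal, and a small fixed $\kappa$. Testing the uniformity of the labelled law is a refuter with $O(\sqrt N)$ samples (Paninski, 2008). On the other hand, learning a random labelling to error $1/4$ needs $\Omega(N)$ samples, since the labels of unseen points are fair coins.

## 7 Discussion and future work

We have compared evaluation by classification with all other distribution-free methods. Detecting that a generator differs from its target costs a constant factor more samples with a classifier. Bounding its PR curve costs at most a square, and sometimes exactly that. In both cases the computational overhead is polynomial.

**Discussion.** The results hold on any space, so they cover both features and raw images. Simon et al. (2019) expect real and generated images to be mutually singular, which would make the true raw curve trivial. Theorem 4 gives the classifier curve a meaning even then: a defect that no efficient learner can expose cannot be established by any efficient certificate.

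The theorems do not say that a fixed architecture, such as a linear classifier on Inception features, is sufficient. Our classifier is built from the procedure that it competes with. Its running time is a polynomial of high degree, and we have not optimized the constants or the powers of $\varepsilon$. Finally, Theorem 2 uses a real-valued score. Reducing it to one bit can cost a logarithmic factor, even when $P$ and $Q$ are known (Pensia et al., 2024).

**Perspectives.** Generated samples are usually much cheaper than real ones, so it would be useful to count the two kinds separately. It also remains to find the optimal dependence on $\varepsilon$ in Theorem 4, and to identify the models in which the quadratic cost drops to a linear one.

## A Proof of Lemma 1

Let $G$ be the empirical distribution function of $k$ uniform variables on $[0,1]$. The process $(G(u)-u)/(1-u)$ is a martingale, with variance $u/(k(1-u))$. The process $G(u)/u-1$ is a reverse martingale, with variance $(1-u)/(ku)$ (Shorack & Wellner, 1986, Section 3.6). With $\eta=\varepsilon/4$, Doob's inequality gives

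$$\mathbb P\Big(\sup_{u\le1/\Lambda}|G(u)-u|>\frac\eta\Lambda\Big)\le\frac{2\Lambda}{k\eta^2},\qquad\mathbb P\Big(\sup_{u\ge1/\Lambda}\Big|\frac{G(u)}u-1\Big|>\eta\Big)\le\frac\Lambda{k\eta^2}.$$

Let $x_t=P(f<t)$ and $y_t=Q(f\ge t)$, with empirical versions $\hat x_t$ and $\hat y_t$. Apply the quantile transform to each sample. Except with probability $6\Lambda/(k\eta^2)=96\Lambda/(k\varepsilon^2)$, we have for all $t$

$$|\hat x_t-x_t|\le\eta(x_t+1/\Lambda),\qquad|\hat y_t-y_t|\le\eta(y_t+1/\Lambda).$$

Let $1\le\lambda\le\Lambda$. The threshold $t=-\infty$ gives the value $1$, so

$$\alpha^f_\lambda=\inf_t\min\{1,\ \min(1,\lambda x_t)+y_t\},$$

and the same formula holds for $\hat\alpha^f_\lambda$.

If $\lambda x_t\le1$, then $|\lambda\hat x_t-\lambda x_t|\le2\eta$. If $\lambda x_t>1$, then $\lambda\hat x_t\ge(1-\eta)\lambda x_t-\eta\ge1-2\eta$. In both cases $\min(1,\lambda x_t)$ is estimated within $2\eta$, and so is $y_t$. Hence $|\hat\alpha^f_\lambda-\alpha^f_\lambda|\le\varepsilon$.

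For $1/\Lambda\le\lambda\le1$, the same argument applies to $\alpha^f_\lambda/\lambda=\inf_t(x_t+y_t/\lambda)$, with the roles of $x$ and $y$ exchanged. ∎

## B Computing the score of Theorem 2

Let $F_j^\pm$ be the value of $F_j$ when the $j$-th label is set to $\pm1$. Then $d_j=(F_j^+-F_j^-)/2$ and $F_{i-1}=(F_i^++F_i^-)/2$. So $e_i$ is a function of the $2i$ numbers $(F_j^\pm)_{j\le i}$. This function maps $[0,1]^{2i}$ to $[-1,1]$ and is $2$-Lipschitz in each variable.

Each $F_j^\pm$ is the mean of a $\{0,1\}$ variable that costs at most one call to $\mathcal T$. Estimating each from $K$ draws gives $e_i$ with root mean square error at most $2b/\sqrt K$. Averaging over $K$ random choices of the index $i$ and of the transversal adds at most $1/\sqrt K$. The total is at most $1/(Rb)$ for $K=((2b+1)Rb)^2$.

None of these random choices depends on the point $z$. They are drawn once during training, so $g$ is a fixed function. Evaluating it takes at most $2bK^2$ calls to $\mathcal T$. ∎
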